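# An exponential lower bound for branch and bound on a class of random bilevel programs with KKT constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study bilevel programs whose second level asks for a Karush-Kuhn-Tucker (KKT) point of a Gaussian quadratic program on a simplex in $\mathbb R^n$. The leader has at most a small multiple of $n$ variables and maximizes the follower's marginal cost. With probability tending to one, branch and bound needs $2^{\Omega(n)}$ nodes to certify the optimal value within any fixed factor. This holds for all rules that branch on the leader's variables or on one complementarity pair at a time, even with an optimal incumbent and doubly nonnegative relaxations at all nodes. On the same data, under a budget condition on the leader, the bilevel program with a globally optimal follower reduces to $n$ linear programs.

**Keywords** Bilevel programming · KKT points · Branch and bound techniques · Semidefinite relaxation · Average-case complexity

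## 1 Introduction

A bilevel program is called *complete* if the follower must return a global solution of its problem. When that problem is a nonconvex quadratic program, Le Thi, Pham Dinh, Nguyen Canh and Thoai [15] ask only for a KKT point. They regard the complete program as the harder of the two. They solve the KKT version by an algorithm, GOA, which combines the DC algorithm (DCA) with branch and bound, and they report good results on random data at a tolerance of 5%. The present article shows a limit of this approach on the class

$$\alpha:=\min\{f(x,y):\ x\in X,\ y\in\mathcal K(x)\},\tag{1}$$

where $X\subset\mathbb R^m$, $m\le n$, is a polytope containing $0$, and $\mathcal K(x)$ is the set of KKT points of

$$\min\{\tfrac12y^TQy+y^TPx:\ y\in\mathbb R^n,\ y\ge0,\ \mathbf 1^Ty=n\}.\tag{2}$$

Here $\mathbf 1$ is the vector of ones and $Q$ is symmetric. The entries $Q_{ij}$ ($i\le j$) and $P_{ij}$ are independent centred Gaussian variables. The $Q_{ii}$ have variance $2/n$ and all others have variance $1/n$.

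The KKT system of (2) is

$$\lambda=Qy+Px-t\mathbf 1,\quad \mathbf 1^Ty=n,\quad y\ge0,\quad\lambda\ge0,\quad \lambda^Ty=0.\tag{3}$$

The leader maximizes the marginal cost $t$. Thus $f$ is either of the functions

$$\max_i\,\{-(Qy+Px)_i\},\qquad -\tfrac1n\,y^T(Qy+Px),\tag{4}$$

both of which equal $-t$ on (3). The first is convex, the case in which GOA is finite. The second is quadratic, the case tested in [15]. Problem (1) is always feasible.

Exponential lower bounds for branch and bound are known for random knapsack problems [10] and for a Gaussian perturbation of the cross-polytope [12]; see also [14], and [13] for a positive result. An average-case gap for a doubly nonnegative relaxation, without branching, is proved in [3]. Global minimizers of random quadratic programs on a simplex are sparse [9]. For the matrix $Q$ above and $x=0$, the minimizer is typically a vertex [8] and the doubly nonnegative relaxation is typically exact [7]. It is well known that KKT points can misrepresent a nonconvex follower [17]. We know of no earlier result showing that they make branch and bound exponential on a random model whose complete version is easy.

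In this article we prove such a result. For $m\le\gamma n$, with $\gamma>0$ an absolute constant, the following hold with probability tending to one.

(i) The optimal value satisfies $\alpha\ge1/50$.

(ii) For each fixed $\varepsilon>0$, the schemes of Sect. 2 need $2^{\Omega(n)}$ nodes to prove even $\alpha>\varepsilon$. They include GOA and schemes with much stronger semidefinite bounds.

(iii) If $\|x\|_1\le n/200$ on $X$, the complete program reduces to $n$ linear programs.

So no improvement of DCA, of its restarts or of the choice of branching variable makes GOA subexponential on this class.

Section 2 describes the schemes and recalls some Gaussian estimates. The complete program is solved in Sect. 3, and $\alpha$ is estimated in Sect. 4. The lower bound is proved in Sect. 5, and the last section discusses its scope.

## 2 Branch and bound schemes and Gaussian matrices

### 2.1 Problem subdivision

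Let $\Lambda=\{(a,b)\in\mathbb R^2_+:ab=0\}$. A *node* is a tuple $N=(U,\Lambda_1,\dots,\Lambda_n)$ with $U\subset X\times\mathbb R$ and $\Lambda_i\subset\Lambda$. It stands for (3) with the restrictions $(x,t)\in U$ and $(y_i,\lambda_i)\in\Lambda_i$. Inclusion between nodes is componentwise. The root is $(X\times\mathbb R,\Lambda,\dots,\Lambda)$.

A *subdivision* writes one of the $n+1$ sets as a finite union of arbitrary subsets and creates one child for each subset. This covers complementarity branching, spatial branching on a coordinate of $y$ or $\lambda$, and any branching on $x$. A *tree* results from finitely many subdivisions, which may depend on the data in any way.

### 2.2 Lower bound estimation

Let $r\ge2$. Consider the linear functionals $L$ on polynomials of degree at most two in $(x,t,y,\lambda)$ such that:

- **(R1)** $L(1)=1$ and $L(g^2)\ge0$ for every affine $g$.
- **(R2)** $L(gh)=0$ for every affine $g$ and every linear equation $h=0$ of (3).
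- **(R3)** For every set $I$ of at most $r$ indices, some finitely supported probability measure on $U\times\prod_{i\in I}\Lambda_i$ has the moments that $L$ prescribes for these variables.

The *bound of order $r$* at $N$ is $\mu_r(N)=\inf_L\{-L(t)\}$, with $\inf\emptyset=+\infty$.

**Remark 1** For $r=2$ these conditions already contain the doubly nonnegative relaxation of the KKT system (cf. [5]) and all McCormick inequalities.

The bound $\mu_2$ also dominates those of [15, Sects. 4.2 and 4.3]. Indeed, the first moments of $(y_i,\lambda_i)$ lie in the convex hull of $\Lambda_i$, hence in every triangle containing $\Lambda_i$. At the first moments, the first function in (4) is at most $-L(t)$. The second function satisfies $L(f)=-L(t)$, and in [15] it is underestimated by a convex quadratic plus secants of negative squares. By (R1) and (R3), this underestimator is at most $L(f)$ at the first moments.

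### 2.3 Gaussian matrices

We write *whp* for "with probability tending to one as $n\to\infty$". The symbol $\|\cdot\|$ denotes the Euclidean or the spectral norm. The vectors $v^\pm\ge0$ are the positive and negative parts of $v$, and $e_i$ is the $i$th unit vector. The constants $C,c>0$ may change from line to line.

We use the following standard facts [1, 19]. Whp,

$$\|Q\|\le3,\qquad\|P\|\le3,\qquad \mathbf 1^TQ\mathbf 1\le n^{3/4}.\tag{5}$$

For fixed $v$, the vector $Qv$ is Gaussian with covariance $(\|v\|^2I+vv^T)/n$. If $F$ is $\ell$-Lipschitz for the Frobenius norm, then

$$\mathbb P\{F(Q)-\mathbb EF(Q)\ge s\}\le\exp(-ns^2/(4\ell^2)).\tag{6}$$

For $\theta\le1$, the unit ball of $\mathbb R^k$ has a $\theta$-net of at most $(3/\theta)^k$ points. Finally, the mean spectral distribution of $Q$ tends to the semicircle law on $[-2,2]$. This law has density at most $1/\pi$, and the mean of $\log|\theta|$ under it is $-1/2$.

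## 3 Solving the complete bilevel program

The next argument is a version, uniform in $x$, of the sparsity arguments in [7–9].

**Proposition 2** *Suppose that $\|x\|_1\le n/200$ on $X$. Whp, for every $x\in X$, all global minimizers of (2) are vertices. The complete program is then solved by taking the best of the $n$ linear programs*

$$\min\{-nQ_{ii}-(Px)_i:\ x\in X,\ \tfrac n2Q_{ii}+(Px)_i\le\tfrac n2Q_{jj}+(Px)_j\ \ \forall j\},\quad i=1,\dots,n.$$

*Proof* Put $\sigma=\sqrt{(\log n)/n}$. For fixed $\theta>0$, a diagonal entry of $Q$ is below $-\theta\sigma$ with probability $n^{-\theta^2/4+o(1)}$. For the other entries of $Q$ and $P$ this probability is $n^{-\theta^2/2+o(1)}$. Hence whp:

(a) $Q_{ij}\ge-2.01\sigma$ and $|P_{ij}|\le2.01\sigma$ for all $i,j$, and $\min_iQ_{ii}\le-1.99\sigma$.

(b) No row of $Q$ has two entries below $-1.8\sigma$.

For (b), the union bound is $n^{3-3.24+o(1)}+n^{2-2.43+o(1)}$.

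Write $y=nv$, $u=Px/n$ and $Q'=Q+1.8\sigma\mathbf 1\mathbf 1^T$. Then $\|u\|_\infty\le0.011\sigma$, and (2) amounts to minimizing $g(v)=\frac12v^TQ'v+u^Tv$ on the unit simplex.

Let $H=\{i:Q'_{ii}<0\}$. By (b), the negative off-diagonal entries of $Q'$ form a matching that avoids $H$. They are at least $-0.21\sigma$, and $v_iv_j\le(v_i+v_j)/4$. Therefore

$$g(v)\ge\sum_{i\in H}g(e_i)v_i+\sum_{i\notin H}(u_i-0.0525\sigma)v_i+\frac12\sum_{i\in H}|Q'_{ii}|v_i(1-v_i).$$

By (a), $\min_{i\in H}g(e_i)\le-0.084\sigma$, whereas the coefficients of the second sum exceed $-0.064\sigma$. Thus $g(v)\ge\min_{i\in H}g(e_i)$, with equality only at vertices. The $i$th linear program minimizes $f$ over those $x$ for which $ne_i$ is a best vertex. □

Conditions (a) and (b) can be checked in $O(n^2)$ operations, so the solution comes with a certificate.

## 4 The optimal value of Problem (1)

In this section $\eta\in(0,1/10)$ is fixed and $C$ is absolute. For a nonempty index set $S$ we put $k=|S|$ and $\kappa=k/n$.

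**Lemma 3** *Whp, for all $S$,*
$$\det(Q_{SS}^2+\eta^2I)^{1/2}\le\kappa^{k/2}\exp(-k/2+C\sqrt\eta\,n).$$

*Proof* Let $F$ be the logarithm of the left side. By the Hoffman–Wielandt inequality, $F$ is $\sqrt n/(2\eta)$-Lipschitz. By (6), it exceeds its mean by $\eta n$ with probability at most $\exp(-\eta^4n^2)$. There are fewer than $2^n$ sets $S$, so it suffices to bound $\mathbb EF$.

If $\kappa\le\eta$, Jensen's inequality gives $\mathbb EF\le\frac k2\log(\frac{k+1}n+\eta^2)\le0$. This is enough, since $\frac k2(1-\log\kappa)\le C\sqrt\eta\,n$.

If $\kappa>\eta$, then
$$F\le\tfrac k2\log\kappa+\sum_\theta\tfrac12\log(\theta^2+\eta),$$
where $\theta$ runs over the eigenvalues of $Q_{SS}/\sqrt\kappa$. We have $\int_{\mathbb R}\frac12\log(1+\eta/\theta^2)\,d\theta=\pi\sqrt\eta$. So the semicircle law, together with bounded second moments, bounds the mean of the sum by $k(-\frac12+\sqrt\eta+o(1))$. □

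**Lemma 4** *Let $h$ have $j\le n$ independent $N(-\tau,s^2)$ coordinates, where $|\tau|\le6$ and $|s-1|\le2\eta$. With $\beta=\sqrt{2/\pi}$,*
$$\mathbb P\{\|h^-\|\le4\eta\sqrt n\}\le2^{-j}\exp(-\beta\tau j+C\sqrt\eta\,n).$$

*Proof* The indicator of the event is at most $\exp(8\eta n-\|h^-\|^2/(2\eta))$. The mean of this function is at most $\exp(8\eta n)(\Phi(-\tau/s)+C\sqrt\eta)^j$, where $\Phi$ is the standard normal distribution function. As $\tau$ is bounded, this is at most $\Phi(-\tau)^j\exp(C\sqrt\eta\,n)$. Concavity of $\log\Phi$ gives $\Phi(-\tau)\le\frac12\exp(-\beta\tau)$. □

We now use a first moment computation, as in the counting of equilibria of random games [16]. To make the exponent negative near $t=0$, we weight it by a function of $\mathbf 1^TQ\mathbf 1$.

**Proposition 5** *There is an absolute constant $\gamma>0$ such that, if $m\le\gamma n$, then whp every solution of (3) with $x\in\mathbb R^m$ has $t<-1/50$. In particular $\alpha\ge1/50$.*

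*Proof* *Step 1: a solution gives a set of large volume.* Assume (5) and the conclusion of Lemma 3, and let (3) have a solution with $t\ge-1/50$. Multiply it by $\sqrt n/\|(x,y)\|\le1$ and drop the equation $\mathbf 1^Ty=n$. Now $\|(x,y)\|=\sqrt n$. Also $t\in[-1/50,5]$, because $Qy+Px\ge t\mathbf 1$.

Let $S$ be the support of $y$. Round $x$ to a point $\hat x$ of a fixed $\eta^3\sqrt n$-net of the ball of radius $\sqrt n$. Round $t$ to a point $\hat t$ of a fixed $\eta^3$-net of $[-1/50,5]$. For $v\in\mathbb R^S$, extended by zeros, put $g=Qv+P\hat x-\hat t\mathbf 1$. Let $\Omega=\Omega(S,\hat x,\hat t)$ be the set of $v$ satisfying

$$\big|\,\|(\hat x,v)\|-\sqrt n\,\big|\le2\eta\sqrt n,\qquad\|v^-\|\le\eta\sqrt n,\tag{7}$$

$$\|g_S\|\le(\eta^2+4\eta^3)\sqrt n,\qquad\|g_{S^c}^-\|\le4\eta\sqrt n.\tag{8}$$

Since $\lambda_S=0$ and $\lambda\ge0$, the set $\Omega$ contains all $y+d$ with $d\in\mathbb R^S$ and $\|Q_{SS}d\|^2+\eta^2\|d\|^2\le\eta^4n$. Let $b_k$ be the volume of the $k$-dimensional ball of radius $\eta^2\sqrt n$. Lemma 3 yields

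$$\operatorname{vol}\Omega\ge V_k\exp(-C\sqrt\eta\,n),\qquad V_k:=b_k\,\kappa^{-k/2}\exp(k/2).\tag{9}$$

*Step 2: the weighted mean volume.* Fix $(S,\hat x,\hat t)$. The weight $\exp(-\mathbf 1^TQ\mathbf 1/8)$ has mean $\exp(n/64)$. After normalization, it shifts the law of $Q$ by $-\mathbf 1\mathbf 1^T/(4n)$.

Fix $v$ satisfying (7). Under the shifted law, $g$ is Gaussian with mean $-\tau\mathbf 1$ and covariance $s^2I+vv^T/n$, where
$$\tau=\hat t+\mathbf 1^Tv/(4n),\qquad s=\|(\hat x,v)\|/\sqrt n.$$
Thus $g_S$ and $g_{S^c}$ are independent. The density of $g_S$ is at most $(2\pi s^2)^{-k/2}$, and Lemma 4 applies to $g_{S^c}$. With $\nu=\beta(1-\kappa)/4$, the shifted probability of (8) is therefore at most

$$b_k(2\pi)^{-k/2}\,2^{-(n-k)}\exp\big(\beta n/50-\nu\mathbf 1^Tv+C\sqrt\eta\,n\big).$$

To integrate over (7), substitute $v=h/\sqrt\kappa$. Then $\|h\|^2\le k(1+2\eta)^2$, $\|h^-\|\le\eta\sqrt n$ and $\mathbf 1^Tv\ge\mathbf 1^Th-\eta n$. Taking $h$ standard Gaussian in $\mathbb R^k$, we get

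$$\begin{aligned}\int_{(7)}(2\pi)^{-k/2}e^{-\nu\mathbf 1^Tv}\,dv&\le\kappa^{-k/2}e^{k/2+C\eta n}\,\mathbb E\big[e^{-\nu\mathbf 1^Th};\ \|h^-\|\le\eta\sqrt n\,\big]\\&\le\kappa^{-k/2}e^{k/2}\,2^{-k}\exp\big(k\nu^2/2-\beta\nu k+C\sqrt\eta\,n\big).\end{aligned}$$

The last line follows by shifting $h$ by $-\nu\mathbf 1$ and applying Lemma 4. Altogether,

$$\mathbb E\big[e^{-\mathbf 1^TQ\mathbf 1/8}\operatorname{vol}\Omega\big]\le V_k\,2^{-n}\exp\big(n\psi(\kappa)+C\sqrt\eta\,n\big),$$

where
$$\psi(\kappa)=\frac1{64}+\frac\beta{50}+\frac{\kappa(1-\kappa)^2}{16\pi}-\frac{\kappa(1-\kappa)}{2\pi}.$$

*Step 3: the union bound.* By Markov's inequality, (5) and (9) hold together with probability at most $2^{-n}\exp(n\psi(\kappa)+C\sqrt\eta\,n+o(n))$. We have $\binom nk2^{-n}\le\exp(-2n(\kappa-\frac12)^2)$. Using $\kappa(1-\kappa)=\frac14-(\kappa-\frac12)^2$ and $\kappa(1-\kappa)^2\le\frac4{27}$, we find

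$$\psi(\kappa)-2(\kappa-\tfrac12)^2\le\frac1{64}+\frac\beta{50}+\frac1{108\pi}-\frac1{8\pi}<-\frac1{200}.$$

Choose $\eta$ with $C\sqrt\eta\le10^{-3}$, and then $\gamma$ with $\gamma\log(3/\eta^3)\le10^{-3}$. The sum over $k$, $S$, $\hat x$ and $\hat t$ tends to zero. □

## 5 Size of the branch and bound trees

We construct functionals $L$ with $x=0$ and $t=-\varepsilon$ that survive many subdivisions. Their first moments have both $y_i$ and $\lambda_i$ positive for most $i$. Complementarity is restored by a negative covariance between $y_i$ and $\lambda_i$, while different pairs remain almost uncorrelated. We assume (5) throughout.

### 5.1 Properties of the matrix $Q$

Let $G=[\,I\ \ Q\ \ n^{-1/2}\mathbf 1\,]$. The first lemma is proved by the net argument of [4], and the second by the iteration of Candès and Tao [6].

**Lemma 6** *There is an absolute $C_0\ge1$ such that, with $\rho(\delta)=C_0\sqrt{\delta\log(1/\delta)}$, the following holds whp. For all $\delta\in[n^{-1/2},1/4]$ with $\rho(\delta)\le1$, the Gram matrix of any $\delta n$ or fewer columns of $G$ is within $\rho(\delta)$ of the identity in spectral norm.*

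*Proof* For a fixed unit vector $p=(a,b,\theta)$ with at most $\delta n$ nonzero entries,
$$\|Gp\|^2-1=(\|Qb\|^2-\|b\|^2)+2(a+\theta n^{-1/2}\mathbf 1)^TQb+2\theta n^{-1/2}\mathbf 1^Ta.$$
The last term is at most $2\sqrt\delta$ in modulus. For $2/n\le s\le1$, each other term exceeds $s$ in modulus with probability at most $C\exp(-cns^2)$.

On each support, the norm of a quadratic form is at most twice its largest modulus on a $1/4$-net of the sphere. These nets have $\exp(Cn\delta\log(1/\delta))$ points in total. Take $s=\rho(\delta)/8$ with $C_0$ large, and sum over the integer values of $\delta n$. □

**Lemma 7** *There are absolute $\delta_0,C_1>0$ such that the following holds whp. If $|K|\le\delta_0n$ and $p,p'\in\mathbb R^K$, some $d$ satisfies $\mathbf 1^Td=0$, $d_K=p$, $(Qd)_K=p'$ and*
$$|d_i|,\ |(Qd)_i|\le C_1\|(p,p')\|/\sqrt n\qquad(i\notin K).$$

*Proof* Take a small $\delta_0$ with $\rho(9\delta_0)\le1/4$, and let $s=\lfloor3\delta_0n\rfloor$. We must prescribe $G^Td$ on a set $J$ of $2|K|+1\le s$ columns.

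For $|J'|\le2s$ and $q\in\mathbb R^{J'}$, the vector $d'=G_{J'}(G_{J'}^TG_{J'})^{-1}q$ satisfies $G_{J'}^Td'=q$. Let $J''$ index the $s$ entries of $G^Td'$ of largest modulus outside $J'$. By Lemma 6, they form a vector of norm at most $\|q\|/3$. Hence every entry outside $J'\cup J''$ has modulus at most $\|q\|/(3\sqrt s)$.

Start with $J'=J$ and the prescribed values. Then repeat with $J'=J\cup J''$, prescribing zero on $J$ and the negatives of the entries just found on $J''$. The norm of $q$ shrinks by a factor of at least three in each round. The sum $d$ of the vectors $d'$ therefore takes the prescribed values on $J$, and the other entries of $G^Td$ have modulus at most $\|(p,p')\|/(2\sqrt s)$. □

Let $A$ be the matrix with entries $Q_{ij}^2$. For $p\in\mathbb R^n$, let $H(p)=\operatorname{diag}(p)Q+Q\operatorname{diag}(p)$.

**Lemma 8** *Whp, with an absolute constant $C$:*

(i) *$I+A$ is invertible and $\|(I+A)^{-1}q\|_\infty\le5\|q\|_\infty$ for all $q$.*

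(ii) *For every $p$ there is a set $K_0$ of at most $6\sqrt n$ indices such that, for distinct $i,j\notin K_0$, the $(i,j)$ entries of $H(p)$, $QH(p)$ and $QH(p)Q$ have modulus at most $Cn^{-1/4}\|p\|_\infty$.*

*Proof* (i) The matrix $\mathbb EA=(\mathbf 1\mathbf 1^T+I)/n$ is positive definite. The expansion of $\mathbb E\operatorname{tr}(A-\mathbb EA)^4$ has $O(n^3)$ nonzero terms, each $O(n^{-4})$. So whp $I+A\succeq I/2$.

The squared norm of a row of $A$ has mean $3/n+O(n^{-2})$ and fourth central moment $O(n^{-6})$. So whp all rows have norm at most $2/\sqrt n$. If $(I+A)p=q$, then $\|p\|\le2\sqrt n\|q\|_\infty$, and hence $\|Ap\|_\infty\le4\|q\|_\infty$.

(ii) Let $\tilde Q$ be the Frobenius projection of $Q$ onto the symmetric matrices of spectral norm at most $3$. Whp $\tilde Q=Q$. Let $Z(p)$ be one of the three matrices, formed with $\tilde Q$ in place of $Q$. Conjugating $Q$ by a diagonal sign matrix preserves its law and conjugates $Z(p)$. So the off-diagonal entries of $Z(p)$ have mean zero.

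Let $s=\lceil\sqrt n\,\rceil$. Fix $p\in\{\pm1\}^n$, $s$ disjoint ordered pairs $(i_l,j_l)$ of distinct indices, and $s$ signs. The sum $\sum_l\pm Z(p)_{i_lj_l}$ is a centred $C\sqrt s$-Lipschitz function of $Q$. By (6), it exceeds $2C\sqrt s$ with probability at most $e^{-n}$. There are at most $2^n(2n^2)^s$ such sums. By linearity in $p$, whp all these sums are at most $2C\sqrt s\,\|p\|_\infty$ for all $p\in\mathbb R^n$.

Consequently, a maximal family of disjoint pairs with $|Z(p)_{ij}|>2C\|p\|_\infty/\sqrt s$ has fewer than $s$ members. Let $K_0$ collect the indices of one such family for each of the three matrices. □

### 5.2 An interior point of the linear relaxation

We need a solution of the linear part of (3) whose coordinates are all bounded and bounded away from zero. The next two lemmas will exclude a separating hyperplane.

**Lemma 9** *There is an absolute $\kappa_0\in(0,1)$ such that the following holds whp. If $\|u\|=\sqrt n$ and $\|u\|_1\le\kappa_0n$, then $u^TQy>0$ for some $y\in[\frac12,\frac32]^n$ with $\mathbf 1^Ty=n$.*

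*Proof* Let $K=\{i:|u_i|>\sqrt{\kappa_0}\}$. Then $|K|\le\sqrt{\kappa_0}\,n$ and $\|u_{K^c}\|^2\le\kappa_0^{3/2}n$. Apply Lemma 7 with $p=0$ and $p'=u_K/(2C_1)$, and put $y=\mathbf 1+d$. Bounding $u_K^T(Q\mathbf 1)_K$ by Lemma 6, we obtain
$$\frac{u^TQy}n\ge\frac{1-\kappa_0^{3/2}}{2C_1}-\rho(2\sqrt{\kappa_0})-5\kappa_0^{3/4}.$$
This is positive for small $\kappa_0$. □

For constants $R_0,R_1\ge2$ and $|K|\le n/2$, define the nonempty compact convex set
$$Y_K=\{y\in[0,R_1]^n:\ y_K=0,\ \mathbf 1^Ty=n,\ \|y\|\le R_0\sqrt n\}.$$
The value of a Gaussian zero-sum game is close to zero (see [11]). We need a version of this fact that tolerates a sparse perturbation of one strategy.

**Lemma 10** *For $\xi\in(0,1)$ there is $\delta_1\in(0,\frac12]$, depending only on $\xi$ and $R_0$, such that the following holds whp. For all $|K|\le\delta_1n$ and all $z$ supported on $K$ with $\|z\|\le R_0\sqrt n$,*
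$$\varphi(K,z):=\max_{y\in Y_K}\min_{v\in Y_K}(v+z)^TQy\ge-\xi n.$$

*Proof* Fix $K$ and $z$. By the minimax theorem and the symmetry of $Q$, replacing $Q$ by $-Q$ changes the sign of $\varphi(K,0)$. So $\mathbb E\varphi(K,0)=0$.

Let $y^*$ be the maximizer of least norm for $z=0$. It depends only on $Q_{K^cK^c}$, so $z^TQy^*$ has mean zero. Since $\varphi(K,z)\ge\varphi(K,0)+z^TQy^*$, we get $\mathbb E\varphi(K,z)\ge0$.

The function $\varphi(K,z)$ is $2R_0^2n$-Lipschitz in $Q$. By (6), it is below $-\xi n/2$ with probability at most $\exp(-\xi^2n/(64R_0^4))$. For small $\delta_1$ this allows a union bound over all $K$ and all $z$ in a net of mesh $\xi\sqrt n/(6R_0)$. By (5), rounding $z$ to the net changes $\varphi$ by at most $\xi n/2$. □

**Proposition 11** *For every $\varepsilon\in(0,1)$ there are constants $0<a<1<R$ such that whp some $\bar y$ satisfies*
$$\mathbf 1^T\bar y=n,\qquad\bar y\in[a,R]^n,\qquad\bar\lambda:=Q\bar y+\varepsilon\mathbf 1\in[a,R]^n.$$

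*Proof* Put $a=\xi=\varepsilon\kappa_0/20$ and $R_0=2/\kappa_0$. Take $\delta_1$ from Lemma 10, and put $\ell=\max\{\delta_1^{-1/2},4/\kappa_0\}$ and $R_1=R_0\ell$. The constant $R>R_1$ is chosen below. Let $Y=\{y\in[a,R_1]^n:\mathbf 1^Ty=n\}$.

Suppose that $QY+\varepsilon\mathbf 1$ misses $[a,R]^n$. By separation, some $u$ with $\|u\|=\sqrt n$ satisfies $u^T(Qy+\varepsilon\mathbf 1)<a\|u^+\|_1-R\|u^-\|_1$ on $Y$. Hence

$$u^TQy<-\tfrac\varepsilon2\|u\|_1-(R-2)\|u^-\|_1\qquad(y\in Y).\tag{10}$$

Lemma 9 forces $\|u\|_1>\kappa_0n$, so $u^TQy<-10\xi n$ on $Y$. Taking $y=\mathbf 1$ in (10) gives $\|u^-\|_1\le3n/(R-2)$.

Let $K=\{i:|u_i|>\ell\}$, so that $|K|\le\delta_1n$. Write $u=z+v-v'$, where $z$ is the part of $u$ on $K$, and $v,v'$ are its positive and negative parts off $K$. Then $\|z\|_1\le n/\ell\le\kappa_0n/4$ and $\|v'\|^2\le\ell\|v'\|_1\le3\ell n/(R-2)$. For $R$ large, depending only on $\varepsilon$, we thus have
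$$\|v'\|_1\le\kappa_0n/4,\qquad3R_0\sqrt n\,\|v'\|\le\xi n.$$

It follows that $\tau=\|v\|_1/n$ lies in $[\kappa_0/2,1]$. Therefore $v/\tau\in Y_K$ and $\|z/\tau\|\le R_0\sqrt n$. Lemma 10 gives $y'\in Y_K$ with $(v+z)^TQy'\ge-\xi n$, and so $u^TQy'\ge-2\xi n$. The point $y=(1-a)y'+a\mathbf 1$ belongs to $Y$ and has $u^TQy\ge-5\xi n$, a contradiction. □

### 5.3 Feasible points of the semidefinite relaxation

Fix $\varepsilon$, and take $a,R,\bar y,\bar\lambda$ from Proposition 11. From now on constants may depend on $\varepsilon$. Put $b=6R$, $B=600R^2/a$ and
$$\mathcal F=\{(0,0),(b,0),(B,0),(0,b),(0,B)\}\subset\Lambda.$$
For an index set $K$ and $\omega\in\mathcal F^K$, let $N(K,\omega)$ be the node with
$$U=\{(0,-\varepsilon)\},\qquad\Lambda_i=\{\omega_i\}\ \ (i\in K),\qquad\Lambda_i=\mathcal F\ \ (i\notin K).$$

**Proposition 12** *There is $c_\varepsilon>0$ such that the following holds whp. If $2\le r\le n^{1/9}$, $|K|\le c_\varepsilon n/(r^4\log r)$ and $\omega\in\mathcal F^K$, then $\mu_r(N(K,\omega))\le\varepsilon$.*

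*Proof* Put $\delta=c_\varepsilon/(r^4\log r)$ and $\rho=\rho(5\delta)$. Decreasing $c_\varepsilon$ makes $r^2\rho$ as small as we wish, uniformly in $r$. The constants $C$ below depend on neither $c_\varepsilon$ nor $r$. For large $n$ we have $6\sqrt n\le\delta n$ and $n^{-1/4}\le\sqrt\delta\le\rho$.

Define $\bar p$ by $((I+A)\bar p)_i=-\bar y_i\bar\lambda_i$ for all $i$. By Lemma 8(i), $\|\bar p\|_\infty\le5R^2$. Add to $K$ the set $K_0$ that Lemma 8(ii) gives for $\bar p$, with $\omega_i=(0,0)$ for the new indices. This only shrinks the node, and now $|K|\le2\delta n$. We call the indices outside $K$ *free*.

*Step 1: first moments.* Apply Lemma 7 with the prescribed values $\omega_i-(\bar y_i,\bar\lambda_i)$, $i\in K$, whose total norm is at most $C\sqrt{\delta n}$. Put $\hat y=\bar y+d$ and $\hat\lambda=Q\hat y+\varepsilon\mathbf 1$. Then $\mathbf 1^T\hat y=n$, and $(\hat y_i,\hat\lambda_i)=\omega_i$ on $K$. The free coordinates of $(\hat y,\hat\lambda)$ are within $C\rho$ of those of $(\bar y,\bar\lambda)$. In particular they lie in $[a/2,2R]$.

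*Step 2: second moments.* Let $\Pi$ be the orthogonal projector whose kernel is spanned by $\mathbf 1$ and the vectors $e_i,Qe_i$, $i\in K$. By Lemma 6, all entries of $Q$ and of $Q^2-I$ have modulus at most $\rho$. The same lemma gives $\|h-\Pi h\|\le2\rho$ for $h\in\{e_j,Qe_j\}$ with $j$ free. For any two such vectors $h,h'$ and any matrix $Z$,

$$|h^T(\Pi Z\Pi-Z)h'|\le C\rho\|Z\|.\tag{11}$$

Define a linear map $T$ on $\mathbb R^n$ by
$$(Tp)_j=(Q\Pi H(p)\Pi)_{jj}\ \ (j\text{ free}),\qquad(Tp)_j=((I+A)p)_j\ \ (j\in K).$$
We have $(QH(p))_{jj}=(Ap)_j+(Q^2)_{jj}p_j$ and $\|H(p)\|\le6\|p\|_\infty$. So (11) gives $\|Tp-(I+A)p\|_\infty\le C\rho\|p\|_\infty$. By Lemma 8(i), $T$ is invertible, with an inverse of norm at most $10$ on $\ell_\infty$. Let $p$ solve
$$(Tp)_j=-\hat y_j\hat\lambda_j\ \ (j\text{ free}),\qquad(Tp)_j=-\bar y_j\bar\lambda_j\ \ (j\in K).$$
Then $\|p-\bar p\|_\infty\le C\rho$, so $\|p\|_\infty\le6R^2$. With $M=144R^2$, the eigenvalues of $MI+H(p)$ lie in $[3M/4,5M/4]$.

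Let $y$ be a Gaussian vector with mean $\hat y$ and covariance
$$\Sigma=\Pi\,(MI+H(p))\,\Pi.$$
Put $x=0$, $t=-\varepsilon$ and $\lambda=Qy+\varepsilon\mathbf 1$, and let $L$ be the expectation over $y$. Conditions (R1) and (R2) hold, and $(y_i,\lambda_i)=\omega_i$ almost surely for $i\in K$. For free $j$,
$$L(y_j\lambda_j)=\hat y_j\hat\lambda_j+(Q\Sigma)_{jj}=0.$$
The variances of $y_j$ and $\lambda_j$ lie in $[M/2,2M]$, because $\|\Pi e_j\|$ and $\|\Pi Qe_j\|$ are $1+O(\rho)$.

For distinct free $i,j$, let $\Gamma_{ij}$ be the $2\times2$ cross-covariance matrix of $(y_i,\lambda_i)$ and $(y_j,\lambda_j)$. Its entries are off-diagonal entries of $\Sigma$, $Q\Sigma$ and $Q\Sigma Q$. By (11), replacing $\Pi$ by $I$ and $p$ by $\bar p$ changes them by at most $C\rho$. The remaining terms are off-diagonal entries of $MQ$ and $MQ^2$, and entries bounded in Lemma 8(ii). Hence

$$\|\Gamma_{ij}\|\le C\rho.\tag{12}$$

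*Step 3: local measures.* Consider a free variable $y_j$ or $\lambda_j$. Its first moment $m_1$ lies in $[a/2,2R]$ and its second moment $m_2$ lies in $[72R^2,292R^2]$. So $bm_1<m_2<Bm_1$. The positive masses
$$\frac{Bm_1-m_2}{b(B-b)}\ \text{ at }b,\qquad\frac{m_2-bm_1}{B(B-b)}\ \text{ at }B$$
reproduce $m_1$ and $m_2$, and their sum is at most $m_1/b\le1/3$. Place such masses on both axes and put the remaining mass at the origin. Since $L(y_j\lambda_j)=0$, this gives a probability measure $\pi_j$ on $\mathcal F$ with the moments prescribed by $L$.

The covariance matrix $\Gamma_j$ of $\pi_j$ has diagonal entries at least $72R^2$ and off-diagonal entries of modulus at most $4R^2$. Hence the function
$$\phi_j(\zeta)=\Gamma_j^{-1}\big(\zeta-(\hat y_j,\hat\lambda_j)\big)$$
is bounded by $C$ on $\mathcal F$. Under $\pi_j$ it has mean zero, and $\phi_j(\zeta)\zeta^T$ has the identity matrix as its mean.

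Let $I$ be a set of at most $r$ free indices. Following Bahadur's expansion [2], consider the density
$$1+\sum_{i,j\in I,\ i<j}\phi_i(\zeta_i)^T\,\Gamma_{ij}\,\phi_j(\zeta_j)$$
with respect to $\prod_{j\in I}\pi_j$. By (12), it is at least $1-Cr^2\rho\ge0$. Its marginals are the $\pi_j$ and its cross-covariances are the $\Gamma_{ij}$. The variables $x,t$ and the pairs in $K$ are constant, so (R3) holds. Finally, $-L(t)=\varepsilon$. □

### 5.4 The lower bound

**Theorem 13** *For every $\varepsilon\in(0,1)$ the following holds whp, for all $X$ and all $2\le r\le n^{1/9}$. Every tree whose leaves all satisfy $\mu_r>\varepsilon$ contains at least*
$$2^{\lfloor c_\varepsilon n/(r^4\log r)\rfloor}$$
*nodes with $\mu_r\le\varepsilon$, none of which is an ancestor of another. In particular, it has at least that many leaves.*

*Proof* We use an adversary argument of the kind introduced in [18]. Let $s_0=\lfloor c_\varepsilon n/(r^4\log r)\rfloor$. For $0\le s\le s_0$, call a node *$s$-live* if it contains some $N(K,\omega)$ with $|K|\le s_0-s$. By Proposition 12, such a node has $\mu_r\le\varepsilon$ and is not a leaf. The root is $s_0$-live.

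We show by induction on the height that the subtree of an $s$-live node contains $2^s$ live nodes, none an ancestor of another. This is clear for $s=0$, so let $s\ge1$.

If some child contains $N(K,\omega)$, apply the induction hypothesis to that child. This case occurs whenever the subdivided set is $U$ or some $\Lambda_i$ with $i\in K$, since the corresponding component of $N(K,\omega)$ is a single point.

Otherwise some $\Lambda_j$ with $j\notin K$ is subdivided, and no part contains all of $\mathcal F$. Then two different parts meet $\mathcal F$. Adding $j$ to $K$ shows that both corresponding children are $(s-1)$-live. Their subtrees supply $2^{s-1}$ nodes each. □

**Corollary 14** *Let $m\le\gamma n$ and fix a relative tolerance $\vartheta>0$, however large. Whp, every tree that certifies $\alpha$ within the factor $1+\vartheta$, using bounds no stronger than $\mu_r$ for a fixed $r$, has $2^{\Omega(n)}$ leaves. In particular, GOA needs $2^{\Omega(n)}$ iterations for either objective in (4), whatever points DCA returns, provided that its a priori bound on the multipliers exceeds a constant depending on $\vartheta$.*

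*Proof* By Proposition 5, every incumbent has value at least $1/50$. At termination, every leaf therefore has a bound greater than $\varepsilon=1/(100(1+\vartheta))$, and Theorem 13 applies.

For GOA, write $\mathbf 1^Ty=n$ as two inequalities. Their slacks vanish identically, and $t$ is the difference of their multipliers. The bisections of GOA are subdivisions, and its bounds are covered by Remark 1.

It remains to consider the initial rectangles, which GOA computes by linear programming over (3) without complementarity. Suppose that the multiplier bound is at least $B$. Step 1 of Proposition 12 gives feasible points of these linear programs with $x=0$, $t=-\varepsilon$, and any one pair $(y_j,\lambda_j)$ equal to any point of $\mathcal F$. So the initial node is $s_0$-live, which is all that the proof of Theorem 13 requires of the root. □

**Remark 15** For fixed $r$ the order of the exponent is optimal, since the $2^n$ complementarity patterns give exact bounds. For $r=\lfloor n^{1/9}\rfloor$ the lower bound is still $2^{\Omega(n^{5/9}/\log n)}$.

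**Remark 16** Tightening a variable bound by means of the relaxation is a subdivision in which one child is discarded at once. Theorem 13 counts only nodes that cannot be discarded. It therefore remains valid when any number of such tightenings is free of charge.

## 6 Conclusion

We have exhibited a random class on which replacing the follower's solution set by its KKT set turns a problem solvable by $n$ linear programs into one that requires exponentially large branch and bound trees. The difficulty lies in certifying lower bounds over the KKT set, and it is present even for $X=\{0\}$. Better local algorithms cannot remove it, and neither can a larger fixed tolerance or the semidefinite relaxations of Sect. 2.

The result is asymptotic, and it concerns the objectives (4) and a distribution different from the test generator of [15]. It is not a lower bound for arbitrary algorithms. Whether branching on general hyperplanes, or moment relaxations of degree four, can certify a positive constant lower bound on $\alpha$ in subexponential time remains open.
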